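# A short proof of the convergence of the relaxed inertial proximal algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**
Attouch and Cabot proved a convergence theorem for the relaxed inertial proximal algorithm, applied to a maximally monotone operator that has a zero in a Hilbert space. We give a short proof of this theorem, with the same hypotheses and all its conclusions. We follow the point at which the iterates would come to rest if the operator were switched off. Under the parameter conditions $(K_0)$–$(K_1)$ of Attouch and Cabot, the squared distance from this point to a zero, plus a nonnegative term that tends to zero, is eventually nonincreasing. The argument also gives their theorem on possibly vanishing relaxation parameters, and shows that its weak convergence statement does not need their condition $(K_4)$.

**Keywords** Maximally monotone operators · Inertial proximal method · Relaxation · Lyapunov analysis · Weak convergence

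**Mathematics Subject Classification** 47H05 · 65K05 · 65K10 · 90C25

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space and $A:\mathcal H\to2^{\mathcal H}$ a maximally monotone operator. For $\mu>0$, we write $J_{\mu A}=(I+\mu A)^{-1}$ for its resolvent, $A_\mu$ for its Yosida regularization, and
$$R_\mu=\mu A_\mu=I-J_{\mu A}.$$
Starting from $x_0,x_1\in\mathcal H$, the Relaxed Inertial Proximal Algorithm seeks a point of $\operatorname{zer}A=A^{-1}(0)$ by computing, for $k\ge1$,
$$
\text{(RIPA)}\qquad\begin{cases}y_k=x_k+\alpha_k(x_k-x_{k-1})\\ x_{k+1}=(1-\rho_k)y_k+\rho_kJ_{\mu_kA}(y_k).\end{cases}
$$
Our standing assumption is
$$
\begin{cases}A\text{ is maximally monotone and }\operatorname{zer}A\neq\emptyset;\\ \alpha_k\in[0,1],\quad\rho_k\in\,]0,2],\quad\mu_k>0\quad\text{for all }k\ge1.\end{cases}\tag{H}
$$

The case $\alpha_k\equiv0$ was treated by Eckstein–Bertsekas [9], and the case $\rho_k\equiv1$ by Álvarez–Attouch [2]. By letting $\rho_k$ tend to zero, Attouch–Peypouquet [5] reached the Nesterov-type coefficients $\alpha_k=1-\alpha/k$. Attouch and Cabot [4] then covered these situations by general conditions on the parameters, and their results are the subject of this note. Compact Lyapunov analyses of related fixed point iterations have since been given by Maulén–Fierro–Peypouquet [10] and Cortild–Peypouquet [8]. When applied to (RIPA), their weak convergence theorems require $(\alpha_k)$ to be nondecreasing and $\inf_k\rho_k>0$, so they do not contain the results of [4].

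### 1.1 The conditions on the parameters

Following [4], suppose that
$$
t_k:=1+\sum_{l=k}^{+\infty}\alpha_k\alpha_{k+1}\cdots\alpha_l<+\infty\quad\text{for all }k\ge1.\tag{$K_0$}
$$
Set $\theta_k=\frac{2-\rho_k}{\rho_k}(1-\alpha_k)\ge0$. The main condition of [4] asks for $\varepsilon\in\,]0,1[$ and $k_0\ge2$ such that
$$
\alpha_kt_{k+1}\big(1+\alpha_k+[\theta_k-\theta_{k-1}]_+\big)\le(1-\varepsilon)\theta_{k-1}\quad\text{for all }k\ge k_0.\tag{$K_1$}
$$
Some conclusions also involve the following conditions, labelled as in [4]:
$$
(K_2)\ \ \limsup_{k\to+\infty}\rho_k<2,\qquad (K_3)\ \ \liminf_{k\to+\infty}\rho_k>0,\qquad (K_5)\ \ \sum_{k\ge1}\rho_kt_{k+1}=+\infty.
$$

### 1.2 Geometrical idea of the proof

If $A$ were replaced by $0$ from step $k$ onwards, the iterates would move along a line and converge to the *resting point*
$$
w_k=x_k+(t_k-1)(x_k-x_{k-1}).\tag{1}
$$
Inertia does not move this point. Indeed, we will see that
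$$
w_{k+1}=w_k-\rho_kt_{k+1}R_{\mu_k}(y_k).
$$
We can therefore expand $\|w_{k+1}-z\|^2$, for $z\in\operatorname{zer}A$, as one does for the proximal algorithm without inertia. The operator is evaluated at $y_k$ rather than $w_k$, and $(K_1)$ allows a nonnegative kinetic term to absorb the resulting error. The kinetic term tends to zero, and so does $w_k-x_k$.

### 1.3 Presentation of the results

Theorem 2.4 below is the main theorem of Attouch and Cabot [4, Theorem 2.6], with all five of its conclusions. Theorem 2.6 below contains its companion [4, Theorem 2.14]. The following statement summarizes what they say about the iterates.

**Theorem 1.1** *Assume* (H), $(K_0)$ *and* $(K_1)$, *and let $(x_k)$ be generated by* (RIPA). *Then $\|x_k-z\|$ has a finite limit for each $z\in\operatorname{zer}A$. If, in addition, $(K_2)$ and $(K_5)$ hold and $\liminf_k\mu_k>0$, then $(x_k)$ converges weakly to a zero of $A$.*

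Note that $(K_3)$ implies $(K_5)$. Without $(K_3)$, weak convergence to a zero is obtained in [4] under a further condition $(K_4)$, which turns out to be unnecessary for this purpose.

The proof of [4, Theorem 2.6] starts from a second-order difference inequality for $\|x_k-z\|^2$. Three versions of it are summed against doubly indexed weights $t_{i,k}$: one with a summation by parts, one with a monotone convergence argument, and one with positive parts. Here these steps are replaced by two first-order inequalities between nonnegative sequences,
$$
E_{k+1}\le E_k-\varepsilon D_k,\qquad q_{k+1}\le\Big(1-\frac{\varepsilon}{t_k}\Big)q_k+D_k.
$$
The only results we quote are Opial's lemma and the basic facts (A1)–(A2) of Appendix A.

The point $w_k$ is the usual auxiliary variable of accelerated methods for convex minimization; see Nesterov [11], Beck–Teboulle [7] and, for general $(\alpha_k)$, Attouch–Cabot [3]. Remark 2.5 traces the other ingredients.

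### 1.4 Organization of the paper

The main theorem is proved in Sects. 2.1–2.3. Section 2.4 deals with possibly vanishing relaxation parameters, and Sect. 3 with Nesterov-type coefficients. The two lemmas of the appendices are used only in Sect. 2.4.

## 2 Convergence results

In this section, (H), $(K_0)$ and $(K_1)$ are in force, and $(x_k)$, $(y_k)$ are generated by (RIPA).

### 2.1 A first-order form of (RIPA)

**Lemma 2.1** *We have $t_k-1=\alpha_kt_{k+1}$ for all $k\ge1$, and $\sum_k1/t_k=+\infty$.*

*Proof* The identity follows by factoring $\alpha_k$ out of the series in $(K_0)$. For each $m\ge1$, it gives
$$
1-\sum_{k=m}^n\frac1{t_k}\le\prod_{k=m}^n\Big(1-\frac1{t_k}\Big)=\frac{\alpha_m\cdots\alpha_n\,t_{n+1}}{t_m}=\frac1{t_m}\sum_{l\ge n}\alpha_m\cdots\alpha_l\xrightarrow[n\to+\infty]{}0.
$$
So every tail of $\sum_k1/t_k$ is at least $1$. $\square$

Set $v_k=x_k-x_{k-1}$ and $g_k=R_{\mu_k}(y_k)$. Then (RIPA) reads
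$$
v_{k+1}=\alpha_kv_k-\rho_kg_k.\tag{2}
$$
By (1) and Lemma 2.1, $w_k=x_k+t_{k+1}\alpha_kv_k$ and $w_{k+1}=x_k+t_{k+1}v_{k+1}$. Hence
$$
w_{k+1}=w_k-\rho_kt_{k+1}g_k,\qquad w_k=y_k+(t_{k+1}-1)\alpha_kv_k.\tag{3}
$$

### 2.2 The energy sequence $(E_k)$

Fix $z\in\operatorname{zer}A$. For $k\ge2$, define the dissipation, the kinetic term and the energy by
$$
D_k=\rho_k(2-\rho_k)t_{k+1}\|g_k\|^2,\qquad q_k=t_k\theta_{k-1}\|v_k\|^2,
$$
$$
E_k=\|w_k-z\|^2+(1-\varepsilon)q_k-t_k(t_k-1)\|v_k\|^2.
$$

**Lemma 2.2** *For all $k\ge k_0$,*
$$
\|w_k-x_k\|^2\le q_k,\qquad 0\le E_k-\|w_k-z\|^2\le q_k,\tag{4}
$$
$$
q_{k+1}\le\Big(1-\frac{\varepsilon}{t_k}\Big)q_k+D_k,\tag{5}
$$
$$
E_{k+1}\le E_k-\varepsilon D_k.\tag{6}
$$

*Proof* By Lemma 2.1, condition $(K_1)$ reads
$$
(t_k-1)\big(1+\alpha_k+[\theta_k-\theta_{k-1}]_+\big)\le(1-\varepsilon)\theta_{k-1}.\tag{7}
$$
In particular $0\le t_k-1\le(1-\varepsilon)\theta_{k-1}$, which gives (4).

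Next, we have
$$
(1-\alpha_k)\|v_{k+1}\|^2\le\alpha_k(1-\alpha_k)\|v_k\|^2+\rho_k^2\|g_k\|^2,
$$
since by (2) the right side exceeds the left by $\alpha_k\|(1-\alpha_k)v_k+\rho_kg_k\|^2$. Multiplication by $t_{k+1}(2-\rho_k)/\rho_k$ yields
$$
q_{k+1}\le(t_k-1)\theta_k\|v_k\|^2+D_k.\tag{8}
$$
Adding $(t_k-1)\theta_{k-1}$ to both sides of (7) shows that $(t_k-1)\theta_k\le(t_k-\varepsilon)\theta_{k-1}$. Thus (8) implies (5).

Finally, $\langle g_k,y_k-z\rangle\ge\|g_k\|^2$ by (A1). Writing $t=t_{k+1}$, we obtain from (3) and (2)
$$
\begin{aligned}
\|w_{k+1}-z\|^2-\|w_k-z\|^2
&=-2t\rho_k\big\langle g_k,\,y_k-z+(t-1)\alpha_kv_k\big\rangle+t^2\rho_k^2\|g_k\|^2\\
&\le-D_k+t(t-1)\big(\rho_k^2\|g_k\|^2-2\rho_k\alpha_k\langle g_k,v_k\rangle\big)\\
&=-D_k+t(t-1)\big(\|v_{k+1}\|^2-\alpha_k^2\|v_k\|^2\big).
\end{aligned}\tag{9}
$$
Add $(1-\varepsilon)$ times (8), and use $t(t-1)\alpha_k^2=(t_k-1)(t_k-1-\alpha_k)$. This gives
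$$
E_{k+1}+\varepsilon D_k\le\|w_k-z\|^2-t_k(t_k-1)\|v_k\|^2+(t_k-1)\big(1+\alpha_k+(1-\varepsilon)\theta_k\big)\|v_k\|^2.
$$
Adding $(1-\varepsilon)(t_k-1)\theta_{k-1}$ to both sides of (7) shows that the last term is at most $(1-\varepsilon)q_k$. This proves (6). $\square$

### 2.3 Weak convergence of the iterates

**Lemma 2.3** (Opial [12]) *Let $\emptyset\ne S\subset\mathcal H$. Suppose that $\|x_k-z\|$ converges for each $z\in S$, and that all weak sequential cluster points of $(x_k)$ lie in $S$. Then $(x_k)$ converges weakly to a point of $S$.*

**Theorem 2.4** (Attouch–Cabot [4, Theorem 2.6]) *Assume* (H), $(K_0)$ *and* $(K_1)$. *The iterates of* (RIPA) *have the following properties.*

(i) *The series $\sum_{k\ge2}\frac{2-\rho_{k-1}}{\rho_{k-1}}(1-\alpha_{k-1})\|x_k-x_{k-1}\|^2$ and $\sum_{k\ge1}\alpha_kt_{k+1}\|x_k-x_{k-1}\|^2$ converge.*

(ii) *The series $\sum_{k\ge1}\rho_k(2-\rho_k)t_{k+1}\|\mu_kA_{\mu_k}(y_k)\|^2$ and $\sum_{k\ge1}\rho_k(2-\rho_k)t_{k+1}\|\mu_kA_{\mu_k}(x_k)\|^2$ converge.*

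(iii) *For each $z\in\operatorname{zer}A$, $\|x_k-z\|$ has a finite limit. In particular, $(x_k)$ is bounded.*

*If $(K_2)$ and $(K_3)$ also hold, then:*

(iv) *$\mu_kA_{\mu_k}(y_k)\to0$ and $\mu_kA_{\mu_k}(x_k)\to0$.*

(v) *Provided that $\liminf_k\mu_k>0$, the sequence $(x_k)$ converges weakly to a zero of $A$.*

*Proof* Fix $z\in\operatorname{zer}A$. By (4) and (6), $(E_k)_{k\ge k_0}$ is nonnegative and nonincreasing, and $\sum_kD_k<+\infty$. By (5), the nonnegative quantity $q_k+\sum_{i\ge k}D_i$ decreases by at least $\varepsilon q_k/t_k$ at each step $k\ge k_0$. Hence $(q_k)$ converges and $\sum_kq_k/t_k<+\infty$. Since $\sum_k1/t_k=+\infty$, the limit of $(q_k)$ is zero. In view of (4),
$$
q_k\to0,\qquad w_k-x_k\to0,\qquad E_k-\|w_k-z\|^2\to0.\tag{10}
$$

(i) The first series is $\sum_kq_k/t_k$. The second converges because $\alpha_kt_{k+1}\le\theta_{k-1}$ for $k\ge k_0$.

(ii) The first series has general term $D_k$. By (A1), $\|R_{\mu_k}(x_k)\|\le\|g_k\|+\alpha_k\|v_k\|$. Since $\rho_k(2-\rho_k)\le1$ and $\alpha_k\le1$, the general term of the second series is at most $2D_k+2\alpha_kt_{k+1}\|v_k\|^2$, which is summable.

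(iii) By (10), $\|x_k-z\|\to(\lim_kE_k)^{1/2}$.

(iv) Under $(K_2)$–$(K_3)$, the weights in (ii) are eventually bounded away from zero, because $t_{k+1}\ge1$.

(v) We have $R_{\mu_k}(x_k)\to0$, and therefore $A_{\mu_k}(x_k)\to0$. By (A2),
$$
A_{\mu_k}(x_k)\in A\big(x_k-R_{\mu_k}(x_k)\big),
$$
and we may pass to the limit along any weakly convergent subsequence of $(x_k)$. So all weak sequential cluster points of $(x_k)$ are zeros of $A$. The claim follows from (iii) and Lemma 2.3. $\square$

**Remark 2.5** The one-step estimates have precedents. The inequality preceding (8) is used in [4, Lemma 2.3] and [10, Lemma 2]. Rewritten in terms of $\|x_k-z\|^2$, inequality (9) is a multiple of the anchor inequality [4, (11)]. For $\alpha_k\equiv\alpha<1$ and $\varepsilon=0$, one finds
$$
(1-\alpha)E_k=\|x_k-z\|^2-\alpha\|x_{k-1}-z\|^2+\theta_{k-1}\|v_k\|^2.
$$
This is the Lyapunov sequence of [10], which goes back to [2]. A version with a reduced weight on the last term is used for quasi-contractions in [10, Sect. 3]. For $\alpha_k=1-\alpha/k$, a similar expression appears after summation in [5].

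The simplification comes from (4) and (10). The energy is visibly nonnegative, whereas in [10] its sign is found by contradiction. Its limit is also the limit of $\|x_k-z\|^2$, so the separate argument with positive parts used in [2,4,10] is not needed.

### 2.4 Possibly vanishing relaxation parameters

Set $s_k=\rho_kt_{k+1}$, which is the step size in (3), and
$$
b_k=\sum_{i=1}^k\Big(\prod_{j=i+1}^k\alpha_j\Big)\rho_i,
$$
where an empty product equals $1$. In [4, Theorem 2.14], both parts of (ii) below are proved under the additional condition
$$
b_k=\mathcal O(s_k),\qquad\frac{|\mu_{k+1}-\mu_k|}{\mu_{k+1}}=\mathcal O(s_k),\qquad s_{k-1}=\mathcal O(s_k).\tag{$K_4$}
$$
Since $[1-\mu_{k+1}/\mu_k]_+\le|\mu_{k+1}-\mu_k|/\mu_{k+1}$, the next statement contains that theorem.

**Theorem 2.6** *Assume* (H), $(K_0)$ *and* $(K_1)$. *The iterates of* (RIPA) *have the following properties.*

(i) *For some $C\ge0$, we have $\|x_{k+1}-x_k\|\le Cb_k$ for all $k\ge1$.*

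(ii) *Suppose that $(K_2)$ and $(K_5)$ hold.*

- (a) *If $[1-\mu_{k+1}/\mu_k]_+=\mathcal O(s_k)$, then $\mu_kA_{\mu_k}(x_k)\to0$.*
- (b) *If $\liminf_k\mu_k>0$, then $(x_k)$ converges weakly to a zero of $A$.*

(iii) *If $(K_5)$ fails, then $\sum_k\|x_k-x_{k-1}\|<+\infty$, so $(x_k)$ converges strongly to a point of $\mathcal H$.*

*Proof* Fix $z\in\operatorname{zer}A$. By (3) and (10), $\|w_k-y_k\|\le\|w_k-x_k\|\to0$. Since $(x_k)$ is bounded, there is $M$ such that $\|y_k-z\|\le M$ and $\|w_k-z\|\le M$ for all $k$. Then $\|g_k\|\le M$ by (A1), and (2) gives
$$
\|v_{k+1}\|\le\alpha_k\|v_k\|+M\rho_k.\tag{11}
$$

(i) We have $b_1=\rho_1$ and $b_k=\alpha_kb_{k-1}+\rho_k$. The bound follows from (11) by induction, with $C=\max\{M,\|v_2\|/\rho_1\}$.

(ii) Take $\lambda_k=\mu_k$ in case (a), and $\lambda_k\equiv\inf_i\mu_i$ in case (b). In both cases, $0<\lambda_k\le\mu_k$ and $[1-\lambda_{k+1}/\lambda_k]_+=\mathcal O(s_k)$. Set $a_k=\|R_{\lambda_k}(w_k)\|\le M$. By Lemma A.1, (A1) and (3),
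$$
a_k\le\|R_{\mu_k}(w_k)\|\le\|g_k\|+\|w_k-y_k\|,
$$
$$
a_{k+1}\ge\|R_{\lambda_{k+1}}(w_k)\|-Ms_k\ge a_k-M\Big[1-\frac{\lambda_{k+1}}{\lambda_k}\Big]_+-Ms_k.
$$
Moreover, $\sum_ks_k\|g_k\|^2<+\infty$ by $(K_2)$ and Theorem 2.4 (ii). Lemma B.1 with $r_k=\|g_k\|$ gives $a_k\to0$. Since $w_k-x_k\to0$, we obtain $R_{\lambda_k}(x_k)\to0$, which proves (a). For (b), repeat the proof of Theorem 2.4 (v) with $\lambda_k$ in place of $\mu_k$.

(iii) Multiplying (11) by $t_{k+1}$ gives
$$
\|v_k\|\le t_k\|v_k\|-t_{k+1}\|v_{k+1}\|+Ms_k.
$$
Hence $\sum_k\|v_k\|\le t_1\|v_1\|+M\sum_ks_k<+\infty$. $\square$

## 3 Application to Nesterov-type parameters

For the parameters below, [4, Corollary 3.8] gives $\|x_k-x_{k-1}\|=\mathcal O(1/k)$, and its weak convergence statement assumes $|\mu_{k+1}-\mu_k|/\mu_{k+1}=\mathcal O(1/k)$. Both points can be improved.

**Corollary 3.1** *Assume* (H). *Let $\alpha>2$ and $0<\beta<\alpha(\alpha-2)$, and suppose that $\alpha_k=1-\alpha/k$ and $\rho_k=\beta/k^2$ for all large $k$. Then the iterates of* (RIPA) *satisfy $\|x_k-x_{k-1}\|=o(1/k)$. If $\liminf_k\mu_k>0$, they converge weakly to a zero of $A$.*

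*Proof* For large $k$, the numbers $\tau_k=\frac{k-1}{\alpha-1}$ satisfy $\tau_k=1+\alpha_k\tau_{k+1}$. Iterating this relation up to index $n$ leaves the remainder $\alpha_k\cdots\alpha_n\tau_{n+1}=\mathcal O(n^{1-\alpha})$, which tends to zero. So $(K_0)$ holds, and $t_k=\tau_k$ for large $k$. Also $\theta_k=2\alpha k/\beta-\alpha/k$ for large $k$, whence
$$
\frac{(t_k-1)\big(1+\alpha_k+[\theta_k-\theta_{k-1}]_+\big)}{\theta_{k-1}}\longrightarrow\frac{\alpha+\beta}{\alpha(\alpha-1)}<1.
$$
Thus $(K_1)$ holds. Since $t_k\theta_{k-1}/k^2$ has a positive limit, the rate follows from $q_k\to0$ in (10). Finally, $\rho_k\to0$ and $s_k=\frac{\beta}{(\alpha-1)k}$ for large $k$, so Theorem 2.6 (ii)(b) applies. $\square$

## 4 Conclusion, perspective

In terms of the resting point, the main theorem of [4] follows from the two recursions (5) and (6). Lemma 2.2 uses the operator only through the inequality $\langle g_k,y_k-z\rangle\ge\|g_k\|^2$. Under the same parameter conditions, it therefore applies to any scheme of the form (2) whose directions satisfy this inequality. The proof uses $\varepsilon>0$ in both recursions, and does not address the limiting case $\varepsilon=0$ of $(K_1)$.

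## Appendix A. Yosida regularization

The following facts hold for every maximally monotone operator $A$ and every $\mu>0$; see [6, Chapters 20 and 23].

**(A1)** The map $R_\mu$ vanishes on $\operatorname{zer}A$, and $\langle R_\mu x-R_\mu y,x-y\rangle\ge\|R_\mu x-R_\mu y\|^2$ for all $x,y\in\mathcal H$. In particular, $R_\mu$ is $1$-Lipschitz.

**(A2)** We have $A_\mu(x)\in A(x-R_\mu x)$ for all $x\in\mathcal H$. If $u_n\in A(p_n)$, $p_n\rightharpoonup p$ weakly and $u_n\to u$ strongly, then $u\in A(p)$.

The next comparison is also classical.

**Lemma A.1** *For $\lambda,\mu>0$ and $x\in\mathcal H$, we have $\|R_\mu x\|\ge\min\{1,\mu/\lambda\}\,\|R_\lambda x\|$.*

*Proof* By (A2) and monotonicity, $\langle\lambda^{-1}R_\lambda x-\mu^{-1}R_\mu x,\,R_\mu x-R_\lambda x\rangle\ge0$. Set $a=\|R_\lambda x\|$ and $b=\|R_\mu x\|$. Expanding and using the Cauchy–Schwarz inequality, we get $(b-a)\big(b-\frac\mu\lambda a\big)\le0$. So $b$ lies between $a$ and $\frac\mu\lambda a$. $\square$

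## Appendix B. An auxiliary result

The following is a variant of a lemma familiar from subgradient methods; see Alber–Iusem–Solodov [1].

**Lemma B.1** *Let $(a_k)$, $(r_k)$, $(s_k)$ be nonnegative sequences with $\sum_ks_k=+\infty$ and $\sum_ks_kr_k^2<+\infty$. Suppose that $\limsup_k(a_k-r_k)\le0$ and that, for some $C>0$, we have $a_{k+1}\ge a_k-Cs_k$ for all large $k$. Then $a_k\to0$.*

*Proof* Let $\eta>0$. Choose $m$ such that $C\sum_{k\ge m}s_kr_k^2\le\eta^3$, and such that $a_k\le r_k+\eta$ and $a_{k+1}\ge a_k-Cs_k$ for all $k\ge m$. Suppose that $a_n\ge3\eta$ for some $n\ge m$. If $a_n,\dots,a_k\ge2\eta$, then $r_n,\dots,r_k\ge\eta$, and so
$$
a_{k+1}\ge a_n-C\sum_{i=n}^ks_i\ge3\eta-\frac C{\eta^2}\sum_{i=n}^ks_ir_i^2\ge2\eta.
$$
By induction, $r_k\ge\eta$ for all $k\ge n$, which contradicts the assumptions on the two series. Hence $a_n<3\eta$ for all $n\ge m$. $\square$
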